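# Universal Discrete Denoising from Unknown Perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel and Winter showed that three noisy copies of a picture can be denoised without knowing the noise, provided that the copies are aligned pixel by pixel. We remove that proviso. The clean pictures are arbitrary arrays over a finite alphabet. They correspond through unknown partial injections from a known class, and may be unrelated outside the overlap. Each is observed through its own unknown memoryless channel. We assume that the channel of the picture to be cleaned has the true colour as its most likely output, and that the other channels are invertible.

The goal is to match, on the pixels seen in at least three pictures, the best pixel-by-pixel rule of an observer who knows the alignment and the noise. For three or more colours, we prove that this is possible if and only if the class of perspectives has zero metric entropy rate. Sufficiency also holds for two colours. With $n$ pixels, a class $\mathcal G$ and fixed bounds on the channels, the excess distortion is $O(\sqrt{\ln(n|\mathcal G|)/n})$. This is the optimal worst-case order for $n\le|\mathcal G|\le2^n$. It is attained although, in general, neither the overlap nor the channels can be identified. For piecewise smooth warps with Hölder continuous derivative, in general position relative to the pixel grid, we give a universal polynomial-time algorithm. If the derivative is only assumed bounded, universal denoising is impossible in general.

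## I. Introduction

Suppose that we want to clean a noisy picture and have found $K-1$ other noisy pictures showing parts of the same object. We do not know the noise in any of them. For aligned pictures, Nötzel and Winter [1] explain what to do. If $K\ge3$ and the channels are invertible, the joint statistics determine them, so one estimates the channels and applies the best decision rule. Their motivation is pictures taken from different perspectives, and they adopt a common perspective as a simplification.

The obvious way to drop this simplification is to register the pictures, then estimate the noise, and then denoise. When the pictures overlap only in part, the first two steps can be impossible.

**Example 1.** Take any number $K\ge3$ of binary pictures on one grid, divided into halves $I_0$ and $I_1$. We describe two worlds. In both, the $K$-tuples of clean colours are independent from pixel to pixel. In world 0, every channel outputs 1 with probability $0.1$ on input 0 and $0.8$ on input 1. In world 1, these probabilities are $0.2$ and $0.9$.

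In world 0, all clean pictures agree on $I_0$, and their common colour is 0 with probability $t=1/(1+8^K)$. In world 1, the clean colours at a pixel of $I_0$ have the joint law
$$t\,(\tfrac87,-\tfrac17)^{\otimes K}+(1-t)\,(\tfrac17,\tfrac67)^{\otimes K}.$$
This is nonnegative because $t\,8^K=1-t$. Under this law, any two pictures differ at about 24% of the pixels. Since $\frac87(0.2)-\frac17(0.9)=0.1$ and $\frac17(0.2)+\frac67(0.9)=0.8$, the noisy data on $I_0$ have the same law in both worlds. On $I_1$, use the same construction with the colours and the worlds exchanged.

The pictures thus coincide on $I_0$ in one world and on $I_1$ in the other, and the channels differ. No test can tell the two worlds apart.

We show that the third step, denoising, is possible nevertheless. Every proposed alignment of three pictures names two witnesses for a pixel. Given two rival proposals, we can therefore choose two distinct witnesses, one from each. From these we build an estimate of the distortion that is unbiased if *either* proposal is right. Rival proposals can then audit each other, and we never have to decide which is true.

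The model is as follows. The picture to be cleaned is $x_1\in\mathcal X^I$, where $|I|=n$ and $|\mathcal X|=L\ge2$. The other pictures are $x_2,\dots,x_K\in\mathcal X^V$, where $V$ is a finite set of any size. No probabilistic assumption is made about them. The observations have the law
$$\mathbb P(y_1,\dots,y_K)=\prod_{j=1}^K\prod_v w_j\bigl(y_j(v)\mid x_j(v)\bigr).$$
Neither the channels $W_j$ nor the correspondences between pixels are known. We ask for which classes of correspondences this ignorance costs nothing asymptotically.

## II. Related work

Universal denoising with a known channel was developed by Weissman et al. [2], who estimate the distortion of a rule by inverting the channel. Gemelos, Sigurjónsson and Weissman [3] treat one picture and an uncertain channel under a minimax criterion. Frey, Manton and Zhu [4] approach the Bayes risk for i.i.d. signals from parametric families in which the law of the observations determines the joint law.

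The closest work is [1]. It rests on Kruskal's uniqueness theorem [5] in the form of dependent component analysis [6]. Steinhardt and Liang [7] use three conditionally independent views to estimate risks without labels. Both [1] and [7] are told which observations belong together, and both proceed by identifying the model. Example 1 rules this out here.

Raman and Varshney [8] prove universal guarantees for registration. Their scenes are i.i.d., and their transformations form a commutative group of permutations of polynomial size. Limits on alignment under translations and Gaussian noise are studied in [9]. These works do not cover denoising of individual pictures under occlusion.

Several ingredients of our proofs have antecedents. Estimators that remain valid when one of two models is correct are called doubly robust [10]. Competing with many rules, each on its own domain, is multi-group learning [11], [12], where the losses are observed. Our overlay operation comes from the Prepend algorithm of [12], and our prior is a version of Matheron's dead leaves model (see [13]). Nested Gibbs distributions appear in the work of Audibert and Catoni [14]. The stability of Gibbs distributions and its use in bounding bias are standard [15], [16]. The selection rule of Algorithm 2 resembles minimum-distance estimation [17]. What we add is the estimator of Lemma 7, the oracle inequality without observed losses in Theorem 8, and the resulting characterisation.

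## III. Definitions

### A. Notation

The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector, and the largest $\ell_1$ norm of a row of a matrix. A channel is an $L\times L$ stochastic matrix $W$ with rows $W_x=w(\cdot|x)$. Logarithms are natural, and $h_{\rm b}$ is the binary entropy. We fix a distortion measure $d:\mathcal X^2\to[0,1]$ that vanishes exactly on the diagonal.

For $\kappa\ge1$, let $\mathcal W_\kappa$ be the set of tuples $\mathbf W=(W_1,\dots,W_K)$ with
$$w_1(x|x)\ge w_1(y|x)+1/\kappa\quad(y\ne x),\qquad \|W_j^{-1}\|\le\kappa\quad(j\ge2).$$
A tuple is *admissible* if it lies in some $\mathcal W_\kappa$. The condition on $W_1$ serves to name the colours, and replaces the minimum over colour permutations in [1]. Remark 9 gives an alternative.

### B. Definition of regret

**Definition 2 (Perspectives).** A *perspective* is an injection $\pi:D_\pi\to V$ with $D_\pi\subseteq I$. Pixels outside $D_\pi$ are *occluded*, and for them we write $\pi(i)=*$. The distance between $\pi$ and $\pi'$ is $|\{i:\pi(i)\ne\pi'(i)\}|$.

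For a nonempty class $\mathcal G$ of perspectives, $\mathcal N(\mathcal G,\varepsilon)$ is the least size of a subset that comes within distance $\varepsilon n$ of every member. A sequence of classes $(\mathcal G_n)$ has *zero entropy rate* if $\ln\mathcal N(\mathcal G_n,\varepsilon)=o(n)$ for every $\varepsilon>0$.

An *alignment* is a tuple $\boldsymbol\pi=(\pi_2,\dots,\pi_K)$ in which each $\pi_j$ belongs to $\mathcal G$ or is the empty map. The empty map allows a picture to be unrelated to the first. The alignment is *correct* if $x_j(\pi_j(i))=x_1(i)$ whenever $\pi_j(i)\ne*$.

Let $D(\boldsymbol\pi)$ consist of the pixels lying in at least two of the sets $D_{\pi_j}$. These are the pixels seen at least three times. With $Y_j(*)=*$, the aligned observation is
$$Y^{\boldsymbol\pi}(i)=\bigl(Y_1(i),Y_2(\pi_2(i)),\dots,Y_K(\pi_K(i))\bigr).$$

**Definition 3 (Universal algorithm).** Let $C$ be a possibly randomised algorithm that maps the observations to $\hat x\in\mathcal X^I$. Its *regret* is
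$$\mathcal R(C,\mathbf W)=\frac1n\max_{\mathbf x,\boldsymbol\pi,\Phi}\ \mathbb E\sum_{i\in D(\boldsymbol\pi)}\Bigl[d(x_1(i),\hat x(i))-d\bigl(x_1(i),\Phi(Y^{\boldsymbol\pi}(i))\bigr)\Bigr].\tag{1}$$
The maximum runs over all clean pictures, all alignments that are correct for them, and all rules $\Phi:(\mathcal X\cup\{*\})^K\to\mathcal X$. A sequence $(C_n)$ is *universal* for $(\mathcal G_n)$ if $\mathcal R(C_n,\mathbf W)\to0$ for every admissible $\mathbf W$.

When all $\pi_j$ are the identity, the best $\Phi$ attains the minimal clairvoyant ambiguous distortion of [1]. In general, several alignments may be correct at once, and one algorithm has to compete with all of them.

## IV. Main results

We first characterise the classes that admit a universal algorithm and describe such an algorithm. It is not computationally efficient. We then give an efficient one for smooth perspectives.

### A. The universal algorithm

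**Theorem 4.** *Let $K\ge3$ and $L\ge3$. A universal sequence of algorithms for $(\mathcal G_n)$ exists if and only if $(\mathcal G_n)$ has zero entropy rate.*

*Sufficiency also holds for $L=2$. If all members of the classes have domain $I$, necessity holds for every $L\ge2$, even for algorithms that know the channels.*

**Theorem 5.** *Let $K\ge3$ and $L,n\ge2$.*

1. *For every $\mathcal G$, $\kappa\ge1$ and $\varepsilon\ge0$ there is an algorithm $C$ such that, for all $\mathbf W\in\mathcal W_\kappa$,*
$$\mathcal R(C,\mathbf W)\le c\,\kappa^3\left(\varepsilon+\sqrt{\frac{\ln\mathcal N(\mathcal G,\varepsilon)+\ln n}{n}}\right),\tag{2}$$
*where $c$ depends only on $K$ and $L$.*
2. *For the Hamming distortion and every integer $1\le b\le n$, there are a class of $2^b$ perspectives and a tuple $\mathbf W\in\mathcal W_2$ for which every algorithm has regret at least $\frac1{100}\sqrt{b/n}$.*

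No such guarantee is possible on the pixels seen only twice, even if all $K$ pictures overlap elsewhere. This is shown in the appendix.

The algorithm is best described in a more general setting. Let $\Omega\supseteq I$ be a finite set of pixels with independent observations $Y_v\sim s_v$, where the laws $s_v\in\mathcal P(\mathcal X)$ are arbitrary. An output $a$ from a set $\mathcal A$ incurs the loss $\ell(s_i,a)\in[0,1]$ at pixel $i$. We assume that $\ell$ is $\Lambda$-Lipschitz in its first argument.

**Definition 6 (Explanations).** Fix $r\ge3$ and $\kappa_0\ge1$. An *explanation* $\theta$ consists of a domain $D_\theta\subseteq I$ and, for each $i\in D_\theta$:

- a *read set* of at most $r$ pixels, containing $i$, and a rule $\Phi_{\theta,i}$ that computes an output from the observations in this set;
- two *witnesses* $(u,A,B)$, where $u\neq i$ lies in the read set and $A,B$ are channels with $\|B^{-1}\|\le\kappa_0$. The two witnesses have different pixels $u$.

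No pixel may lie in more than $r$ read sets of $\theta$.

A witness claims that $Y_i$ and $Y_u$ show one colour through the channels $A$ and $B$. Its *defect* is $\min_x(\|s_i-A_x\|+\|s_u-B_x\|)$. Let $e_i(\theta)$ be the larger of the two defects at $i$, and let $e(\theta)=\sum_{i\in D_\theta}e_i(\theta)$. Let $T_\theta(i)$ consist of $i$ and its two witness pixels.

An *option* at $i$ is an explanation whose domain contains $i$, or a blank $\bot$. Put
$$\ell_i(\theta)=\ell(s_i,\Phi_{\theta,i}(Y)),\qquad \ell_i(\bot)=1,\qquad\beta=\kappa_0^2(3+2\Lambda).$$

**Lemma 7.** *For all options $o,o'$ at $i$ there is an explicit statistic $h_i(o,o')$ with $|h_i|\le\beta$. It uses only the observations in the read sets of $o$ and $o'$ at $i$, and no knowledge of the laws $s_v$. For every explanation $\theta$ with $i\in D_\theta$ and every option $o$, both*
$$h_i(\theta,o)-\ell_i(\theta)\qquad\text{and}\qquad h_i(o,\theta)-\ell_i(o)$$
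*have conditional expectation at most $2\beta e_i(\theta)$ in absolute value, given the observations outside $T_\theta(i)$.*

We think of $h_i(o,o')$ as the loss of $o$ as audited by $o'$. Explanations have different domains, so it is not enough to select one of them. We have to piece them together.

Let $\Theta$ be a set of explanations with $0<b:=\ln|\Theta|\le n$, and put
$$U=r\sqrt{n/b}\ge r,\qquad\eta=\frac1{24\beta U}.$$
Consider an assignment $\sigma$ of an option $\sigma_i$ to every $i\in I$. The *load* $m_\sigma(v)$ is the number of $i$ for which $v$ lies in the read set of $\sigma_i$ at $i$. A blank has an empty read set. We call $\sigma$ a *mosaic* if all loads are at most $2U$.

The *overlay* $\theta\triangleright\sigma$ replaces $\sigma_i$ by $\theta$ at every $i\in D_\theta$, except where the read set of $\theta$ at $i$ contains a pixel with $m_\sigma(v)>U$. Loads above $U$ do not grow, and the others grow by at most $r$. So $\theta\triangleright\sigma$ is again a mosaic. Let $\lambda$ be a stationary distribution of the finite Markov chain $\sigma\mapsto\theta\triangleright\sigma$, with $\theta$ uniform on $\Theta$. It does not depend on the data.

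**Algorithm 1 (Mosaic denoiser).**

1. Input are the observations $y$ and the set $\Theta$.
2. For all mosaics $\sigma,\tau$, calculate $H(\sigma,\tau)=\sum_{i\in I}h_i(\sigma_i,\tau_i)$.
3. Calculate $Z(\sigma)=\sum_\tau\lambda(\tau)e^{\eta H(\sigma,\tau)}$.
4. Draw $\sigma$ from $\mu(\sigma)\propto\lambda(\sigma)/Z(\sigma)$.
5. Output $\hat a_i=\Phi_{\sigma_i,i}(y)$, or an arbitrary value if $\sigma_i=\bot$.

The upper bound (2) rests on the following inequality.

**Theorem 8.** *For all laws $(s_v)_{v\in\Omega}$ and every $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathbb E\sum_{i\in D_\theta}\bigl[\ell(s_i,\hat a_i)-\ell_i(\theta)\bigr]\le58\,\beta r\sqrt{n\ln|\Theta|}+4\beta\,e(\theta).\tag{3}$$

To apply this to pictures, let $\Omega$ be the disjoint union of their pixel sets. Take $\mathcal A=\mathcal X$ and
$$\ell(s,a)=\max_x\ d(x,a)\min\Bigl\{1,\ \kappa\bigl(s(x)-\max_{y\ne x}s(y)\bigr)_+\Bigr\}.\tag{4}$$
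This loss is $\kappa$-Lipschitz, and $\ell(s_i,a)=d(x_1(i),a)$ whenever $\mathbf W\in\mathcal W_\kappa$.

A *grid tuple* is a tuple $\mathbf W'$ of channels with entries in $\frac1n\mathbb Z$ and $\|W_j'^{-1}\|\le2\kappa$ for $j\ge2$. An alignment $\boldsymbol\pi'$, a grid tuple $\mathbf W'$ and a rule $\Phi$ define an explanation with domain $D(\boldsymbol\pi')$. At $i$ it outputs $\Phi(Y^{\boldsymbol\pi'}(i))$. Its witnesses are $(\pi_j'(i),W_1',W_j')$ for the first two $j$ with $\pi_j'(i)\ne*$. Here $r=K$, $\kappa_0=2\kappa$ and $\beta\le20\kappa^3$.

**Remark 9.** Theorem 8 covers more than Definition 3 requires. The rules may read bounded windows, and the channels may vary between regions. The witnesses may lie in the first picture itself, or in a collection of $e^{o(n)}$ mostly unrelated pictures with independent noise.

The condition on $W_1$ can also be relaxed. If its rows are merely $1/\kappa$ apart, let the rules output rows of $W_1'$ and use $\ell(s,a)=\min\{1,2\kappa\|s-a\|\}$. The same proof gives (2) for the Hamming distortion, when each output is read as the colour whose row of $W_1$ is nearest.

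### B. A polynomial-time algorithm

Let $I=[N]^2$ and $V=[M]^2$, with $n=N^2$ and $4N\le M\le N^{O(1)}$. For $\alpha\in[0,1]$ and $J\ge1$, let $\mathcal S_N(\alpha,J)$ consist of the perspectives $\pi(i)=\lfloor Nf(i/N)\rfloor$ with the following two properties.

1. At most $J$ curves, of total length at most $J$, cut the unit square into pieces. On each piece, $f$ is either undefined or the restriction of a $C^1$ map $g:[0,1]^2\to\mathbb R^2$ with $|Dg|\le J$ and $|Dg(a)-Dg(a')|\le J|a-a'|^\alpha$.
2. At most $n/\ln N$ pixels $i$ have a coordinate of $Nf(i/N)$ within $(\ln N)^{-2}$ of an integer.

The second property is a general position condition for the rounding. By Markov's inequality, any given $f$ satisfies it for all but a fraction $O(1/\ln N)$ of the sub-pixel shifts.

**Theorem 10.** *Fix $K\ge3$ and $L\ge2$. Algorithm 2 uses $n^{O(1)}$ arithmetic operations and is universal for $(\mathcal S_N(\alpha,J))$, for every $\alpha\in(0,1]$ and every $J$. For $\alpha=0$ and $J$ above an absolute constant, no algorithm is universal.*

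**Algorithm 2 (Tile denoiser).** Use the loss (4) with $\kappa=\lceil(\ln N)^{1/7}\rceil$.

1. Cut $I$ into rectangular tiles with sides between $t=\lceil\ln N\rceil$ and $2t$.
2. For a tile $T$ with corner $i_T$, list the maps $i\mapsto\lfloor G(i-i_T)+a\rfloor$, clipped to $V$, that are at most 9-to-one. The entries of the matrix $G$ and the vector $a$ range over $\frac1N\mathbb Z\cap[-2M,2M]$.
3. Form the set $\Theta_T$ of explanations with domain $T$ as above, with $r=\max\{K,9\}$. Use all grid tuples, all rules, and all choices of listed or empty maps $\pi_2',\dots,\pi_K'$ of which at least two are nonempty.
4. On $T$, output the values of
$$\hat\theta=\arg\min_{\theta\in\Theta_T}\ \max_{\theta'\in\Theta_T}\ \sum_{i\in T}h_i(\theta,\theta').\tag{5}$$

## V. Proofs

**Proof of Theorem 4.** Suppose that the entropy rate is zero. Choose $\varepsilon_n\to0$ so slowly that $\ln\mathcal N(\mathcal G_n,\varepsilon_n)=o(n)$. Then choose $\kappa_n\to\infty$ so slowly that the right side of (2) tends to zero. Every admissible tuple eventually lies in $\mathcal W_{\kappa_n}$, so these algorithms are universal.

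For the converse, there are $\varepsilon,\rho>0$ and infinitely many $n$ for which $\mathcal G_n$ contains a family $\mathcal F$ of at least $e^{\rho n}$ perspectives at pairwise distance greater than $\varepsilon n$. Take such an $n$, sufficiently large. Fix $0<\gamma\le\min\{\varepsilon,\frac12\}$ with $h_{\rm b}(\gamma)\le\rho/8$, and put
$$k=\lceil2/\gamma\rceil,\qquad\varepsilon'=\frac{\gamma}{2k},\qquad\rho'=\frac{\rho}{2k}.$$
Two perspectives *conflict* at $i$ if both are defined there and their values differ.

In both cases below we take $\pi_2=\pi_3=\pi$ and let the other perspectives be empty. Pictures $4,\dots,K$ are constant and noiseless. One of $W_2,W_3$ is noiseless too, so the best rule in (1) has distortion zero. It therefore suffices to force $\Omega(n)$ expected errors on $D_\pi$. Only three admissible channel tuples occur, none depending on $n$, so one of them works for infinitely many $n$.

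*Case A: at least $e^{\rho'n}$ members of $\mathcal F$ have pairwise at least $\varepsilon'n$ conflicts.* This case always applies when all domains equal $I$.

Keep $\lceil e^{\rho''n}\rceil$ of these members, where $\rho''=\min\{\rho',\varepsilon'/50\}$. Draw $z\in\{0,1\}^V$ uniformly. For two members, the pairs $\{\pi(i),\pi'(i)\}$ at their conflicts form a multigraph of maximum degree two. It contains a matching of size at least $\varepsilon'n/3$. By Hoeffding's inequality, $z\circ\pi$ and $z\circ\pi'$ differ on at least $\varepsilon'n/12$ pixels of $D_\pi\cap D_{\pi'}$, except with probability $e^{-\varepsilon'n/24}$. By the union bound we can fix one $z$ that works for all pairs.

Let $x_2=x_3=z$, both observed without noise. Draw $\pi$ uniformly from the kept members. Let $x_1=z\circ\pi$ on $D_\pi$ and $x_1=0$ elsewhere. Let $W_1$ keep its input with probability $\delta=\rho''/(4\ln L)$ and otherwise output a uniform colour.

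The mutual information between $\pi$ and the data is at most $n\delta\ln L=\rho''n/4$. By Fano's inequality, $\pi$ cannot be guessed with probability above $1/2$. But an output with fewer than $\varepsilon'n/24$ errors on $D_\pi$ determines $\pi$. The expected number of errors is therefore at least $\varepsilon'n/48$. This case uses only two colours and known channels.

*Case B: otherwise.* We first find many members that are nearly restrictions of one partial map $f$, which need not be injective. Start with the empty $f$ and repeat the following step.

If at least half of the current family has at most $\gamma n/2$ domain pixels outside the domain of $f$, keep these members and stop. Otherwise, among the other members, take a maximal subfamily with pairwise at least $\varepsilon'n$ conflicts. It has fewer than $e^{\rho'n}$ elements. Hence one of them, $\pi_0$, has fewer than $\varepsilon'n$ conflicts with a fraction at least $e^{-\rho'n}$ of those members. Keep that fraction, and extend $f$ by $\pi_0$ wherever $f$ is still undefined.

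Each extension adds more than $\gamma n/2$ pixels, so there are at most $k$ extensions. At least $2^{-k-1}e^{\rho n/2}$ members remain. For each of them, the set $E=\{i\in D_\pi:\pi(i)\ne f(i)\}$ has size at most $k\varepsilon'n+\gamma n/2=\gamma n$.

The pair $(E,\pi(E)\cap f(I))$ takes at most $e^{2h_{\rm b}(\gamma)n}$ values. Keep the members with the most frequent value. Their number is at least
$$2^{-k-1}e^{\rho n/4}>e^{h_{\rm b}(\gamma)n}\ge\sum_{m\le\gamma n}\binom nm.$$
Their domains are distinct, since two members with equal domains would differ only on $E$. By the Sauer–Shelah lemma (see [17]), there is a set $S$ with $|S|>\gamma n$ such that every subset of $S$ equals $D_\pi\cap S$ for some remaining $\pi$.

All remaining domains contain $E$, so $S\cap E=\emptyset$. A member whose domain contains $S$ shows that $f$ is defined and injective on $S$, and that $f(S)\cap\pi(E)=\emptyset$. The last identity then holds for every remaining member.

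Now take independent fair bits $t_i,z_i$ for $i\in S$, and define the pictures as follows.

- The pictures $x_2=x_3$ have colour $z_i$ at $f(i)$ for $i\in S$, and colour 2 elsewhere.
- The picture $x_1$ has colour $t_i$ at $i\in S$, colour $1-t_i$ at every other $i'\notin E$ with $f(i')=f(i)$, and colour 2 elsewhere.

Choose $\pi$ with $D_\pi\cap S=\{i:t_i=z_i\}$. This perspective is correct. On $S$ this holds by its choice. A pixel mapped outside $f(S)$ has colour 2, as does its image. If $i'\neq i$ is mapped to $f(i)$ with $i\in S$, then $i'\notin E$, and injectivity gives $i\notin D_\pi$. Hence $z_i=1-t_i=x_1(i')$.

Let the channel $\Gamma$ replace the colours 0 and 1 by a fair bit with probability $1/2$, and leave the other colours unchanged. Put $W_1=\Gamma$. Let a fair coin choose between $(W_2,W_3)=(\mathrm{id},\Gamma)$ and $(\Gamma,\mathrm{id})$. The pair $(Y_2,Y_3)$ has the same law under both choices and is independent of $(t,Y_1)$. So the data reveal nothing about the coin.

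Fix $i\in S$ and let $m_i=|f^{-1}(f(i))|$. With probability at least $2^{-m_i}/4$, we have $Y_2(f(i))\ne Y_3(f(i))$ and $W_1$ has replaced every pixel that depends on $t_i$. Given this event and the data, $t_i$ and $z_i$ are independent fair bits. With conditional probability at least $1/4$, we then have $t_i=z_i\ne\hat x(i)$, which is an error on $D_\pi$. Since $\sum_{i\in S}m_i\le n$, convexity bounds the expected number of errors below by
$$\frac1{16}\sum_{i\in S}2^{-m_i}\ge\frac{\gamma}{16}\,2^{-1/\gamma}\,n.\qquad\blacksquare$$

**Proof of Theorem 5.** Part 2 is proved in the appendix. For part 1, we may assume $n\ge2\kappa L$, since otherwise (2) is trivial for suitable $c$.

Let $\Theta$ contain the explanations formed from all grid tuples, all rules, and all alignments over a minimal $\varepsilon$-cover of $\mathcal G$. Then
$$|\Theta|\le(\mathcal N(\mathcal G,\varepsilon)+1)^K\,(n+1)^{KL^2}\,L^{(L+1)^K}.$$
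If $\ln|\Theta|>n$, the claim is again trivial. Otherwise run Algorithm 1.

Fix $\mathbf x,\boldsymbol\pi,\Phi$ as in (1). Round each $W_j$ to a channel $W_j'$ with entries in $\frac1n\mathbb Z$ and $\|W_j-W_j'\|\le L/n\le1/(2\kappa)$. The Neumann series gives $\|W_j'^{-1}\|\le2\kappa$ for $j\ge2$, so $\mathbf W'$ is a grid tuple. Choose $\boldsymbol\pi'$ over the cover that agrees with $\boldsymbol\pi$ outside at most $K\varepsilon n$ pixels.

The explanation $\theta=(\boldsymbol\pi',\mathbf W',\Phi)$ has defect at most $2L/n$ where the alignments agree, and at most 4 elsewhere. So $e(\theta)\le2L+4K\varepsilon n$. The expected sum in (1) differs from the left side of (3) by at most $2K\varepsilon n$. Theorem 8 now gives (2). $\blacksquare$

It remains to prove the two statements on which the algorithm rests.

**Proof of Theorem 8.** Fix $\theta$. Write $D=D_\theta$, $T_i=T_\theta(i)$ and $\sigma^+=\theta\triangleright\sigma$. Stationarity of $\lambda$ gives, for every function $\varphi\ge0$,
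$$\sum_\sigma\lambda(\sigma)\varphi(\sigma^+)\le e^b\sum_\sigma\lambda(\sigma)\varphi(\sigma).\tag{6}$$
Every mosaic has total load at most $rn$, so at most $rn/U$ pixels have load above $U$. Hence $\sigma_i^+=\theta$ for all but at most $r^2n/U$ pixels of $D$. Put $\Delta=2\beta r^2n/U$.

For given data $y$, define the distributions
$$\nu_\sigma(\tau)=\frac{\lambda(\tau)e^{\eta H(\sigma,\tau)}}{Z(\sigma)},\qquad q_y(\sigma,\tau)=\mu(\sigma)\,\nu_{\sigma^+}(\tau).$$

*Step 1: the audited regret is small for every $y$.* Put
$$P(\sigma)=\sum_{i\in D}h_i(\sigma_i,\theta),\qquad Q(\tau)=\sum_{i\in D}h_i(\theta,\tau_i).$$
Define $Z_0(\sigma)$ like $Z(\sigma)$, but with the sum in $H$ restricted to $i\notin D$. Then $Z_0(\sigma)=Z_0(\sigma^+)$. Applying (6) to the variable $\tau$ gives
$$Z(\sigma)\ge e^{-b}\sum_\tau\lambda(\tau)e^{\eta H(\sigma,\tau^+)}\ge e^{-b+\eta(P(\sigma)-\Delta)}Z_0(\sigma).$$
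By Jensen's inequality,
$$\frac{Z_0(\sigma)}{Z(\sigma^+)}=\mathbb E_{\nu_{\sigma^+}}\exp\Bigl(-\eta\sum_{i\in D}h_i(\sigma_i^+,\tau_i)\Bigr)\ge\exp\bigl(-\eta\,\mathbb E_{\nu_{\sigma^+}}Q-\eta\Delta\bigr).$$
Together these give
$$\ln\frac{Z(\sigma)}{Z(\sigma^+)}\ge-b+\eta\bigl(P(\sigma)-\mathbb E_{\nu_{\sigma^+}}Q-2\Delta\bigr).$$
On the other hand, (6) with $\varphi=1/Z$ gives $\mathbb E_\mu[Z(\sigma)/Z(\sigma^+)]\le e^b$. A second use of Jensen's inequality yields
$$\mathbb E_{q_y}[P(\sigma)-Q(\tau)]\le2b/\eta+2\Delta.\tag{7}$$

*Step 2: $q_y$ depends little on a typical triple $T_i$.* We use an elementary fact. If $p'\propto pe^\psi$ with $|\psi|\le1$, then
$$\|p'-p\|\le4\,\mathbb E_p|\psi|,\qquad|\ln\mathbb E_pe^\psi|\le\min\{1,\,2\,\mathbb E_p|\psi|\}.\tag{8}$$
This follows from $|e^\psi-1|\le2|\psi|$, from $\|p'-p\|\le2\mathbb E_p|e^\psi-1|$, and from $\mathbb E_p\psi\le\ln\mathbb E_pe^\psi\le\mathbb E_p(e^\psi-1)$.

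Let $y^{(i)}$ be $y$ with the three observations in $T_i$ set to a fixed colour. Primes denote quantities computed from $y^{(i)}$. Put
$$a_i(\sigma)=2\beta\eta\sum_{v\in T_i}m_\sigma(v)\le12\beta\eta U=\tfrac12,\qquad\bar a_i(\sigma)=a_i(\sigma)+\mathbb E_{\nu_\sigma}a_i(\tau).$$
Only the terms that read a pixel of $T_i$ can change, so
$$\eta\,|H'(\sigma,\tau)-H(\sigma,\tau)|\le a_i(\sigma)+a_i(\tau)\le1.$$
By (8), $\|\nu'_\sigma-\nu_\sigma\|\le4\bar a_i(\sigma)$ and $|\ln(Z'(\sigma)/Z(\sigma))|\le\min\{1,2\bar a_i(\sigma)\}$. Applying (8) again gives $\|\mu'-\mu\|\le8\,\mathbb E_\mu\bar a_i$. Therefore
$$\|q_{y^{(i)}}-q_y\|\le\mathbb E_\mu\bigl[8\bar a_i(\sigma)+4\bar a_i(\sigma^+)\bigr].$$

Each pixel lies in at most $r$ of the sets $T_i$. For every mosaic we thus have $\sum_{i\in D}a_i(\sigma)\le2\beta\eta r^2n$, and hence $\sum_{i\in D}\bar a_i(\sigma)\le4\beta\eta r^2n$. It follows that
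$$\sum_{i\in D}\|q_{y^{(i)}}-q_y\|\le48\beta\eta r^2n=2r^2n/U.\tag{9}$$

*Step 3: the audit is nearly unbiased.* Put
$$\xi_i(\sigma,\tau)=\ell_i(\sigma_i)-\ell_i(\theta)-h_i(\sigma_i,\theta)+h_i(\theta,\tau_i),\tag{10}$$
so that $|\xi_i|\le3\beta$. The left side of (3) is at most
$$\mathbb E\,\mathbb E_{q_Y}[P-Q]+\sum_{i\in D}\mathbb E\,\mathbb E_{q_Y}\xi_i.$$
In the $i$-th summand, replace $q_Y$ by $q_{Y^{(i)}}$, while still evaluating $\xi_i$ at $Y$. By (9), this costs at most $6\beta r^2n/U$ in total. The law $q_{Y^{(i)}}$ depends only on observations outside $T_i$, so Lemma 7 bounds the new summand by $4\beta e_i(\theta)$. With (7), the total is at most
$$48\beta Ub+10\beta r^2n/U+4\beta e(\theta)=58\beta r\sqrt{nb}+4\beta e(\theta).\qquad\blacksquare$$

**Proof of Lemma 7.** First let $o$ and $o'$ be explanations. Take the first witness $(u,A,B)$ of $o$, and a witness $(v,A',B')$ of $o'$ with $v\ne u$. This choice is where the third picture is needed.

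Fix the observations outside $\{i,u,v\}$, and write the rule of $o$ as $\Phi(y_i,y_u,y_v)$. Define
$$F(s,p,p')=\sum_{a,b,c}s(a)\,p(b)\,p'(c)\,\ell\bigl(s,\Phi(a,b,c)\bigr).$$
This function is linear in $p$ and in $p'$. On distributions it takes values in $[0,1]$, is 1-Lipschitz in $p$ and in $p'$, and is $(1+\Lambda)$-Lipschitz in $s$.

For colours $x,z$, we interpolate $F_{xz}(s):=F(s,B_x,B'_z)$ linearly between the two points $A_x$ and $A'_z$. Let $\chi$ be the sign vector of $A'_z-A_x$, and put
$$g_{xz}(a)=F_{xz}(A_x)+\frac{F_{xz}(A'_z)-F_{xz}(A_x)}{\|A'_z-A_x\|}\bigl(\chi(a)-\langle\chi,A_x\rangle\bigr).$$
The second term is omitted if the two points coincide. Then $|g_{xz}|\le3+2\Lambda$, and $\langle g_{xz},s\rangle=F_{xz}(s)$ for both $s=A_x$ and $s=A'_z$. Define
$$h_i(o,o')=\sum_{x,z}B^{-1}(y_u,x)\,B'^{-1}(y_v,z)\,g_{xz}(y_i).$$
This is bounded by $\beta$ and uses only the two read sets.

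Suppose that $(s_i,s_u)=(A_x,B_x)$. Averaging over $Y_i$ and $Y_u$, with all other observations fixed, gives
$$\sum_zB'^{-1}(y_v,z)\,F(A_x,B_x,B'_z)=F(A_x,B_x,\delta_{y_v}),$$
where $\delta_{y_v}$ is the point mass at $y_v$. For general $(s_i,s_u)$, the same average of $\ell_i(o)$ is $F(s_i,s_u,\delta_{y_v})$. Moving from $(A_x,B_x)$ to $(s_i,s_u)$ changes each of the two averages by at most $\beta(\|s_i-A_x\|+\|s_u-B_x\|)$. So, given the observations outside $\{i,u\}$, the bias of $h_i(o,o')$ for $\ell_i(o)$ is at most $2\beta e_i(o)$.

The same argument applies with $(v,A',B')$ in place of $(u,A,B)$. Given the observations outside $\{i,v\}$, the bias of $h_i(o,o')$ for $\ell_i(o)$ is at most $2\beta e_i(o')$. Since $\{i,u\}\subset T_o(i)$ and $\{i,v\}\subset T_{o'}(i)$, the tower property gives both claims.

Finally, put $h_i(\bot,o')=1$ for every option $o'$, and $h_i(o,\bot)=h_i(o,o)$ for an explanation $o$. The claims then also hold for blanks. $\blacksquare$

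**Proof of Theorem 10.** Each $\Theta_T$ has size $n^{O(1)}$, and each $h_i$ takes a bounded number of operations. This gives the running time.

Fix $\alpha>0$, $J$, an admissible $\mathbf W$, a correct alignment and a rule $\Phi$. For large $N$ we have $\mathbf W\in\mathcal W_\kappa$. Discard the tiles whose rescaled convex hulls meet one of the curves. They contain $O(Nt)$ pixels. On any other tile, each $\pi_j$ is defined everywhere or nowhere, so the tile is contained in $D(\boldsymbol\pi)$ or disjoint from it.

On such a tile, Taylor's theorem approximates $Nf_j(i/N)$, where defined, by one of the affine maps in step 2. The error is $O(t^{1+\alpha}N^{-\alpha}+t/N)$, which is less than $(\ln N)^{-2}$ for large $N$. The rounded and clipped map stays within distance 1 of the injection $\pi_j$ in each coordinate. It is therefore at most 9-to-one, and so it is listed. It agrees with $\pi_j$ except at the pixels counted in the second property of $\mathcal S_N(\alpha,J)$.

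Round the channels as in the proof of Theorem 5. The resulting explanations, one for each remaining tile in $D(\boldsymbol\pi)$, have total defect $O(n/\ln N)$. They reproduce $\Phi(Y^{\boldsymbol\pi}(i))$ outside $O(n/\ln N)$ pixels. Summing Lemma 11 below over the tiles bounds the regret by
$$O\Bigl(\kappa^3\Bigl(\frac{\sqrt{\ln N}}t+\frac1{\ln N}\Bigr)+\frac tN\Bigr).$$
This tends to zero, uniformly in the pictures, the alignment and the rule.

For $\alpha=0$, take any $\omega\in\{0,1\}^I$ and prescribe $Nf(i/N)=3i+(\omega_i,0)+(\frac12,\frac12)$. Adding disjoint bump functions to an affine map gives such an $f$, with derivative bounded by an absolute constant. The resulting perspectives have domain $I$ and form a copy of the Hamming cube, which has positive entropy rate. Theorem 4 applies to this subclass. $\blacksquare$

**Lemma 11.** *If all explanations in $\Theta_T$ have domain $T$, then (5) satisfies, for every $\theta\in\Theta_T$,*
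$$\mathbb E\sum_{i\in T}\bigl[\ell_i(\hat\theta)-\ell_i(\theta)\bigr]\le18\beta r\sqrt{|T|\ln|\Theta_T|}+4\beta e(\theta).$$

*Proof.* Let $\theta'$ maximise $\sum_ih_i(\theta,\theta')$. By (5), $\sum_ih_i(\hat\theta,\theta)\le\sum_ih_i(\theta,\theta')$. The excess loss is therefore at most $\max_{\sigma,\tau\in\Theta_T}\sum_i\xi_i(\sigma,\tau)$, where $\xi_i$ is (10) for constant assignments.

For a fixed pair, this sum has mean at most $4\beta e(\theta)$, by Lemma 7. Let $n_v$ be the number of its terms that read pixel $v$. Then $n_v\le3r$ and $\sum_vn_v\le3r|T|$, and changing $Y_v$ changes the sum by at most $6\beta n_v$. By the bounded differences inequality (see [17]), the centred sum is sub-Gaussian with variance parameter
$$\tfrac14\sum_v(6\beta n_v)^2\le81\beta^2r^2|T|.$$
The expected maximum of $|\Theta_T|^2$ such variables is at most $18\beta r\sqrt{|T|\ln|\Theta_T|}$. $\blacksquare$

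## VI. Conclusions

For admissible memoryless channels and at least three colours, the pixels seen three times can be denoised universally exactly when the perspectives have zero entropy rate. This does not require identifying the alignment or the noise, which Example 1 shows to be impossible in general.

Three questions remain open. We have not characterised the binary case with occlusions. We do not know whether $n$ in (3) can be replaced by $|D_\theta|$, as it can when losses are observed [12]. Finally, we do not know whether the bound (3) can be attained in time polynomial in $n$ and $|\Theta|$.

## Appendix A: Additional Proofs

**Proof of Theorem 5, part 2.** Take $V=I$ and $b$ disjoint blocks of $m=\lfloor n/b\rfloor$ pixels. Let $\mathcal G$ consist of the restrictions of the identity to unions of blocks. Let $x_1=x_2=x_3$ consist of independent fair bits, and let any further pictures be constant and noiseless. The first three channels act on $\{0,1\}$ as binary symmetric channels with crossover probabilities $\frac1{10},\frac14,\frac14$, and they fix the other colours.

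Let $p_{\rm e}$ be the Bayes error for one pixel. Every algorithm makes at least $bmp_{\rm e}$ errors on the blocks, on average. The outputs $011$ and $100$ are likelihood ties, with total probability $9/80$ under either input. Consider the maximum likelihood rule that breaks ties towards $a$. It errs with probability $p_{\rm e}-9/160$ on input $a$, and $p_{\rm e}+9/160$ on the other input.

Let $D_a$ be the union of the blocks with majority colour $a$, with balanced blocks assigned to $D_0$. Both $D_0$ and $D_1$ give correct alignments of the first three pictures. Compare the algorithm on $D_a$ with the rule favouring $a$, and add the two regrets. If $S_m$ is a sum of $m$ independent signs, we obtain
$$2n\,\mathcal R\ge\tfrac9{160}\,b\,\mathbb E|S_m|.$$
Hölder's inequality gives $\mathbb E|S_m|\ge(\mathbb ES_m^2)^{3/2}/(\mathbb ES_m^4)^{1/2}\ge\sqrt{m/3}$. Since $m\ge n/(2b)$, it follows that $\mathcal R\ge\frac1{100}\sqrt{b/n}$. $\blacksquare$

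**Pixels seen only twice.** Add a third region $I_2$ to Example 1, on which pictures 1 and 2 agree in both worlds. Their common colour is 1 with probability $4/7$ in world 0 and $3/7$ in world 1. The other pictures have independent colours there, with the same marginal law.

In both worlds, every output on $I_2$ is a fair bit, and $Y_1(i)\ne Y_2(i)$ with probability $0.26$. So the worlds remain indistinguishable. Given such a disagreement, the posterior probability of colour 1 is $64/91$ in world 0 and $27/91$ in world 1. Averaged over the two worlds, every algorithm therefore exceeds the Hamming distortion of the best two-picture rule by at least
$$0.26\cdot\tfrac12\cdot\tfrac{37}{91}=\tfrac{37}{700}$$
per pixel of $I_2$. $\blacksquare$
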